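# The Price of Full Trucks in Rolling Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a warehouse that saves handling by leaving goods in their inbound trailers until those trailers can carry a customer order. Managers prefer to park only full trailers, and we ask how much this preference can cost. We consider balanced schedules, in which supplies equal demands and each outgoing truck is full and carries at most $k$ products, and we measure the volume that is never unloaded. With a reserve of at least one truckload per product, the worst-case ratio between the best strategy and the best full-truck strategy is exactly $(1+\sqrt k)/2$. Every smaller reserve gives a larger ratio. For a fixed reserve between zero and one truckload the ratio grows linearly in $k$, and we determine the coefficient. In contrast, a randomized partial-load policy that needs no reserve and no knowledge of the schedule achieves the ratio $(1+o(1))\ln k$, which is asymptotically optimal among online policies. Finally, when trailer costs are charged, we give tight ratios for arbitrary schedules, provided that the full-truck strategy receives one extra truckload of each product.

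## 1 Introduction

A warehouse that receives single-product truckloads and ships mixed truckloads need not unload everything it receives. An inbound trailer can wait in the yard and later leave with a customer order, and the part of its load that belongs to that order is never handled. Muriel and Ruiz-Benitez (2003) call this strategy *rolling inventory*. They show that three policies suffice to implement it optimally. A trailer may wait with its original load (*Full-Truckload*), with the complete outgoing order (*Ready-To-Go*), or with part of its original load (*Partial-Truckload*).

The first policy is the one managers favor, and it can be optimized by linear programming. In their case study it achieves about 97% of the optimal savings, but no worst-case guarantee is given. In this paper, we ask how much the restriction to full trucks can lose, and how much of the loss can be removed by carrying reserve stock. To our knowledge, neither question has been studied.

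We find that exactly one truckload of reserve is needed to minimize the worst-case loss of handling savings. Further reserve does not help, whereas partial loads reduce the loss to a logarithmic factor even when the schedule is unknown. These statements concern balanced schedules and ignore trailer costs. Trailer costs change the answer, and we treat them separately.

Our guarantees build on the inequality of Marcus and Ree (1959), which says that some diagonal sum of a doubly stochastic matrix is at least the sum of its squared entries; see Kushwaha and Tripathi (2025) for recent work. Applied to the first-in-first-out flow of goods, it gives a guarantee for partial loads, but the resulting trailers generally cannot wait full. Cutting cumulative quantities into unit slots and then finding a matching is a standard device in just-in-time sequencing (Steiner and Yeomans (1993); see also Tijdeman (1980)) and in generalized assignment (Shmoys and Tardos (1993)). We use slots whose usable length is the reserve, and construct schedules that show the resulting bounds to be tight.

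Logarithmic competitive ratios are known for one-way trading (El-Yaniv, Fiat, Karp and Turpin (2001)), whose lower bound argument we adapt. Ma and Simchi-Levi (2020) obtain tight ratios for online matching with several prices and fixed initial inventories. In their model an unsold unit remains available at every price. A waiting trailer, however, ties up goods that intervening orders may claim. Our online policy handles this difficulty within the random-priority approach of Karp, Vazirani and Vazirani (1990), and its analysis follows the style of Devanur, Jain and Kleinberg (2013).

In the following section, we state the model and bound the volume that can always remain in the trailers. Section 3 determines the price of full trucks, and Section 4 considers schedules that are revealed over time. Section 5 evaluates the bounds for the parameters of the original case study.

## 2 Structure of Balanced Schedules

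We measure all quantities in truckloads and use the following notation.

- $A_{pt}$ = number of full trailers of product $p$ arriving in period $t$.
- $T_o$ = departure period of shipment $o$, for $o=1,\dots,N$.
- $F_{op}$ = amount of product $p$ in shipment $o$.
- $W_p$ = initial inventory of product $p$.
- $I_{pt}=W_p+\sum_{l\le t}A_{pl}-\sum_{o:T_o\le t}F_{op}$ = inventory of $p$, yard included, at the end of period $t$.

A *strategy* pairs some trailers one-to-one with shipments. A trailer of product $p$ that arrives in period $t\le T_o$ and is paired with $o$ *waits* at the end of periods $t,\dots,T_o-1$. It holds one truckload of $p$ under the Full-Truckload policy, all of shipment $o$ under the Ready-To-Go policy, and an amount $z\le F_{op}$ of $p$ under the Partial-Truckload policy. The strategy is feasible if, for all $p$ and $t$, the waiting trailers hold at most $I_{pt}$ of product $p$. These are the constraints of Problem RI in Muriel and Ruiz-Benitez (2003).

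The *volume* of a pairing is the amount never unloaded: $F_{op}$ under the first two policies and $z$ under the third. Handling savings are proportional to volume. Let $V^*$ be the largest total volume of a feasible strategy, and $V^F$ the largest under the Full-Truckload policy alone. Partial truckloads alone attain $V^*$, since they hold the least stock for a given volume.

A schedule is *balanced with reserve* $w\ge0$ if

1. every shipment is a full truck, that is, $\sum_pF_{op}=1$;
2. for each product, cumulative arrivals cover cumulative demand in every period, with equality at the end of the horizon; and
3. $W_p=w$ for every $p$.

There are then $N$ trailers. Except in Section 3.3, all schedules are balanced and each shipment contains at most $k\ge2$ products. The total numbers of products and periods are unrestricted.

Order the shipments by departure, breaking ties arbitrarily. For each product $p$, lay the amounts $F_{op}$ end to end on the positive axis in that order. Shipment $o$ then occupies an interval $J_{op}=(d,d']$ of length $F_{op}$, which we call a *piece*. Number the trailers of $p$ by arrival. If $J_{op}$ meets $(j-1,j]$, condition 2 implies that trailer $j$ has arrived by period $T_o$.

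A *fractional matching* is a nonnegative weighting of trailer–shipment pairs with sum at most one at each trailer and each shipment. We repeatedly use the integrality of the bipartite matching polytope: its support contains a matching of at least the same value.

Suppose that $0<w\le1$. Call $(j-1,j-1+w]$ the *window* of trailer $j$. Let $x_{op}$ be the length of $J_{op}$ that lies in windows of $p$, and let $\omega_o=\sum_px_{op}$. The windows have period one and $F_{op}\le1$, so

$$\sum_o\omega_o=wN,\qquad 0\le F_{op}-x_{op}\le1-w. \tag{1}$$

**Lemma 2.1** *Let $0<w\le1$. A matching is feasible under the Full-Truckload policy if the window of each paired trailer meets the corresponding piece of its shipment. Consequently,*

$$V^F\ge\sum_o\Phi_o,\qquad\text{where }\ \Phi_o=\frac{\sum_px_{op}F_{op}}{\max\{\omega_o,w\}}.$$

**Proof.** Fix $p$ and $t$, and let $A$ and $D$ be the cumulative arrivals and demand. The piece of a waiting trailer $j$ starts at or after $D$ and meets its window. Thus $D<j-1+w$ and $j\le A$. If $j_0$ is the first waiting trailer, the number of waiting trailers is at most $A-j_0+1<A-D+w=I_{pt}$.

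Now give each pair a weight equal to the overlap of piece and window, divided by $\max\{\omega_o,w\}$. This is a fractional matching, and its value is $\sum_o\Phi_o$. ∎

Let $H=\sum_{o,p}F_{op}^2$, the sum of the Herfindahl indices of the shipments. By the Cauchy–Schwarz inequality, $H\ge N/k$.

**Theorem 2.2** *In a balanced schedule, $V^F\ge H$ if $w\ge1$, and $V^*\ge\frac45H$ for every $w\ge0$.*

**Proof.** For $w=1$ we have $x_{op}=F_{op}$ and $\omega_o=1$, so Lemma 2.1 gives $V^F\ge H$. A larger reserve only relaxes the constraints.

For the second claim, allow trailer $j$ to be paired with $o$ whenever $J_{op}=(d,d']$ meets $(j-1,j]$, and let it hold $z=\min\{d',j\}-d$. Every such matching is feasible. Indeed, with $A$ and $D$ as above, the intervals $(d,\min\{d',j\}]$ of the waiting trailers are disjoint subsets of $(D,A]$.

Call a piece *split* if it has an integer $j$ in its interior, and let $Q$ be the sum of the squared lengths of the split pieces. Consider the fractional matching with weights $|J_{op}\cap(j-1,j]|$. An unsplit piece of length $F$ contributes $F^2$. A split piece with $s=j-d$ contributes $s^2+(F-s)F\ge\frac34F^2$. Hence $V^*\ge H-Q/4$.

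A second fractional matching assigns each split piece to trailer $j+1$ with weight $F$. It shows that $V^*\ge Q$. Together, the two bounds give $\frac54V^*\ge H$. ∎

No policy or reserve can guarantee more than $H$. If all shipments have the same composition $(f_p)$, each of the $Nf_p$ trailers of product $p$ retains at most $f_p$, so $V^*\le H$.

The following example shows that $H$ cannot always be reached without a reserve. Trailers of product 1 arrive in periods 1 and 2, and a trailer of product 2 arrives in period 1. The shipments of periods 1, 2 and 3 contain $4/7$, $5/7$ and $5/7$ of product 1, and are completed with product 2. If the trailer of product 2 carries the first shipment, the three trailers retain at most $3/7$, $5/7$ and $3/7$. Otherwise they retain at most $4/7$, $5/7$ and $2/7$. Thus $V^*\le77/49$, while $H=83/49$.

## 3 Full-Truckload Case

The *price of full trucks*, $\rho(k,w)$, is the supremum of $V^*/V^F$ over balanced schedules with reserve $w$ and at most $k$ products per shipment. Throughout this section,

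$$K=k-1,\qquad \rho_1=\frac{1+\sqrt k}{2},\qquad m_o=\max_pF_{op}.$$

Clearly $V^*\le\sum_om_o$.

### 3.1 Reserve of One Truckload

**Theorem 3.1** *For every $k\ge2$, $\rho(k,w)=(1+\sqrt k)/2$ if $w\ge1$, and $\rho(k,w)>(1+\sqrt k)/2$ if $w<1$.*

**Proof.** We use the identity

$$m^2+\frac{(1-m)^2}{K}=\frac{m}{\rho_1}+\frac{(\sqrt k\,m-1)^2}{K}, \tag{2}$$

which underlies the textbook inequality $\|x\|_1\|x\|_\infty\le\rho_1\|x\|_2^2$ in $\mathbb R^k$. It gives $\sum_pF_{op}^2\ge m_o/\rho_1$. For $w\ge1$, Theorem 2.2 then yields $V^*\le\rho_1H\le\rho_1V^F$.

For the lower bound, take $1/k\le f<1$ and put $g=(1-f)/K\le f$. Consider $R\ge2$ disjoint *cohorts* of $K$ products each. Every product has $B$ trailers, all arriving in period 1. *Round* $r=1,\dots,R$ takes place in period $r+1$ and has $KB$ shipments. Each contains $g$ of every product of cohort $r$ and $f$ of one product of cohort $r-1$, each of the latter being chosen $B$ times. Cohort 0 means cohort $R$. The demand for each product is $KBg+Bf=B$, so the schedule is balanced.

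Every trailer can hold $f$ and wait for a shipment that requests $f$ of its product. Thus $V^*\ge RKBf$.

Now consider full truckloads and a product of cohort $r<R$. Its inventory at the end of round $r$ is $Bf+w$, so at most $\lfloor Bf+w\rfloor$ of its trailers can wait for round $r+1$. Its other trailers retain at most $g$ each. Cohort $R$ contributes at most $KB$ in total. Letting $R\to\infty$, we obtain

$$\rho(k,w)\ge\frac{f}{g+(f-g)\lfloor Bf+w\rfloor/B}. \tag{3}$$

As $B\to\infty$, the denominator tends to $f^2+(1-f)^2/K$. By (2), the choice $f=1/\sqrt k$ gives $\rho(k,w)\ge\rho_1$ for every $w$.

If $w<1$, choose instead $Bf=\lfloor B/\sqrt k\rfloor+(1-w)/2$. The denominator in (3) becomes

$$\frac f{\rho_1}+\frac{(\sqrt k\,f-1)^2}{K}-\frac{(f-g)(1-w)}{2B}.$$

The middle term is $O(B^{-2})$, and $f-g$ has a positive limit. For large $B$ the denominator is therefore less than $f/\rho_1$. ∎

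### 3.2 Smaller Reserves

Taking $B=1$ and $f\to1$ in (3) shows that $\rho(k,0)=\infty$. For $0<w<1$, put $v=1-w$ and

$$\gamma(w)=\begin{cases}\dfrac{4(1-w)^3}{w(3-4w)},& w\le1/2,\\[2ex] \dfrac{1-w}{w},& w\ge1/2.\end{cases}$$

**Theorem 3.2** *Let $k\ge2$ and $0<w<1$.*

*(i) $\rho(k,w)\ge Kv/w$. Equality holds if $w>1/2$ and $K\ge\max\{\chi/v,\ \chi^2/(8w-4)\}$, where $\chi=(1+v)/v$.*

*(ii) $\rho(k,w)\le\gamma(w)k+\sqrt k/w$. For fixed $w$, $\rho(k,w)/k\to\gamma(w)$ as $k\to\infty$.*

*(iii) If $\mu=\max\{\rho_1,Kv\}$, then $\mu\le\rho(k,w)\le(1+v+4v/w^2)\mu$.*

Part (iii) locates the transition. When $k\to\infty$ and $w\to1$, the price is asymptotic to $\max\{\sqrt k/2,\ k(1-w)\}$. The linear term takes over once the reserve falls short of a truckload by about $1/(2\sqrt k)$.

**Proof.** Fix a shipment and drop its index. Let $a$ be the value of $x_{op}$ for a largest piece, and put $s=m-a$ and $M=\max\{\omega,w\}$. By (1), $0\le s\le v$. Since also $\omega\le1-s$, we have $M\le1-s$. Lemma 2.1 and the Cauchy–Schwarz inequality give

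$$V^F\ge\sum_{o,p}x_{op}^2\ge w^2N/k. \tag{4}$$

*Part (i).* The lower bound is trivial if $Kv/w\le1$. Otherwise $v>1/k$, and it follows from (3) with $B=1$ and $f\uparrow v$.

For the upper bound, let $b=\omega-a$. There are at most $K$ other pieces, and $b^2/M\ge2b-M$. Hence

$$\Phi\ge am+\frac{b^2}{KM}\ge am+\frac{2b-1+s}{K}.$$

Substituting $m=a+s$ and $\chi=2+w/v$ gives

$$K\Phi-2(\omega-w)-\frac wv\,m\ \ge\ a(Ka+Ks-\chi)+(2w-1)\Big(1-\frac sv\Big).$$

The right side is nonnegative. This is clear if $Ks\ge\chi$. Otherwise, minimizing over $a$ and using the two conditions on $K$ shows that its first term is at least

$$-\frac{\chi^2}{4K}\Big(1-\frac{Ks}{\chi}\Big)^2\ge-(2w-1)\Big(1-\frac{Ks}{\chi}\Big)\ge-(2w-1)\Big(1-\frac sv\Big).$$

When we sum over shipments, the terms $\omega-w$ cancel by (1). Thus $KV^F\ge(w/v)V^*$.

*Part (ii), upper bound.* Let $\lambda=\min\{2,1/v\}$. The definition of $\gamma=\gamma(w)$ says that $v/\gamma=\lambda w(1-\lambda/4)$, which is at most $w$. We claim that

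$$\frac{\omega^2}{M}-\lambda(\omega-w)\ge\frac s\gamma. \tag{5}$$

If $\omega\le w$, then $\omega^2/w\ge\lambda\omega-\lambda^2w/4$, so the left side is at least $v/\gamma\ge s/\gamma$. If $\omega\ge w$, the left side is affine in $\omega$. It equals $w\ge v/\gamma$ at $\omega=w$ and $1-\lambda v\ge0$ at $\omega=1$. It is therefore at least $(1-\omega)/\gamma\ge s/\gamma$.

Since $k\Phi\ge\omega^2/M$, summing (5) gives $\sum_os_o\le\gamma kV^F$. By (4),

$$\sum_oa_o\le\sqrt{NV^F}\le(\sqrt k/w)V^F.$$

Adding the two inequalities proves the upper bound.

*Part (ii), lower bound.* For $w\ge1/2$, use part (i). For $w<1/2$, set

$$\ell=\lfloor wk\rfloor+1,\qquad u=\ell/k,\qquad\kappa=k-3,\qquad n=\lceil2v\kappa\rceil>\kappa,$$

with $k$ so large that $u\le1/2$. We again use $R$ cohorts and $R$ rounds. Each product now has one trailer, arriving in period 1. Its demand consists of a *head* of size $u$ and a *tail* of size $1-u$. Round $r$ ships the heads of cohort $r$ and the tails of cohort $r-1$. The heads are arranged in groups of two types.

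- *Type I.* There are $k-\ell$ groups, each with $\kappa$ products and $n$ shipments. Each product sends $u/n$ to each shipment of its group.
- *Type II.* There are $n-\kappa$ groups, each with $k$ products and $\ell$ shipments. Each product sends $1/k$ to each shipment of its group, so these shipments are full.

A cohort has $kn-\ell\kappa$ products, and a round has the same number of shipments. The tails therefore exactly fill the free space in the type I shipments. First give each of these shipments one whole tail. This leaves space $u-\kappa u/n\le1-u$ in each. Then fill that space consecutively with the remaining tails, so that each shipment meets at most two more tails. No shipment has more than $\kappa+3=k$ products.

With partial loads, each type I shipment can use the trailer whose whole tail it received. This gives volume $(k-\ell)n(1-u)$ per round.

With full loads, no trailer of cohort $r<R$ can wait beyond round $r$, because the inventory of its product is then $w+1-u<1$. A type I group of that cohort yields at most $\kappa u/n$, and a type II group at most $\ell/k=u$. The contribution of cohort $R$ is bounded independently of $R$. Letting $R\to\infty$,

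$$\rho(k,w)\ge\frac{(k-\ell)\,n\,(1-u)}{(k-\ell)\kappa u/n+(n-\kappa)u}.$$

As $k\to\infty$, the numerator is asymptotic to $2v^3k^2$ and the denominator to $kw(4v-1)/2$. Their ratio is asymptotic to $\gamma(w)k$.

*Part (iii).* The lower bound follows from Theorem 3.1 and part (i). For the upper bound, call a piece *visible* if it meets a window. Assign each point of a visible piece to one trailer, as follows. A point in a window goes to the trailer of that window. A point in a gap goes to the trailer of an adjacent window that the piece meets.

Each trailer receives length at most $w+2v=1+v$. Dividing the assigned lengths by $1+v$ gives a fractional matching. By Lemma 2.1, $(1+v)V^F$ is at least the sum of the squared lengths of the visible pieces.

Let $\delta$ be the total length of the invisible pieces of a shipment. If its chosen largest piece is visible, then by (2) the shipment contributes at least

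$$m^2+\frac{(1-m-\delta)^2}{K}\ge\frac m{\rho_1}-\frac{2\delta}K.$$

Otherwise $m\le v$, and it contributes at least $(1-\delta)^2/K\ge m/(Kv)-2\delta/K$. By (1), $\sum_o\delta_o\le vN$. Hence

$$V^*/\mu\le(1+v)V^F+2vN/K.$$

Finally, (4) gives $N/K\le2N/k\le2V^F/w^2$. ∎

### 3.3 Trailer Costs

We now allow arbitrary instances of Problem RI and use its original objective. Let $c_h$ be the handling cost per truckload, $c_t$ the cost of a trailer move and $h_y\ge0$ the yard cost per period. A Full-Truckload or Ready-To-Go pairing saves

$$S_{opt}=c_hF_{op}-c_t-(T_o-t)h_y,$$

except that $c_t$ is not charged if $T_o=t$ or $F_{op}=1$. A Partial-Truckload pairing saves $c_hz-2c_t-(T_o-t)h_y$.

Let $S^*$ be the optimal savings, and $S^P$ the optimal savings without the Ready-To-Go policy. Let $S^F_+$ be the optimal Full-Truckload savings after one truckload is added to every $W_p$.

**Theorem 3.3** *If $\tau=c_t/c_h\in(0,1)$, every instance satisfies*

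$$S^*\le\frac1\tau\,S^F_+,\qquad S^P\le\max\Big\{1,\frac{3-2\sqrt2}{\tau}\Big\}S^F_+.$$

*For each $\tau$, both factors are best possible, already when $h_y=0$.*

**Proof.** Take a feasible strategy and discard the pairings whose savings are not positive. Give weight $y=1$ to each pairing with $T_o=t$. For every other pairing, let $y$ be the amount of its own product that the trailer holds. This is a fractional matching, and the weight of the waiting trailers of $p$ is at most $I_{pt}\le\lfloor I_{pt}+1\rfloor$.

Theorem 3.1 of Muriel and Ruiz-Benitez (2003) states that the polytope of fractional matchings with these rounded inventory bounds has integer extreme points. Thus $S^F_+\ge\sum yS_{opt}$.

It remains to compare the savings $\sigma$ of each pairing with $yS_{opt}$. If $y=1$, then $\sigma\le yS_{opt}$. Any other Ready-To-Go pairing has $y=F_{op}>\tau$, so $\sigma\le yS_{opt}/\tau$. For any other Partial-Truckload pairing, put $q=z-2\tau>0$ and $\eta=(T_o-t)h_y/c_h$. Then

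$$\frac{yS_{opt}}{\sigma}\ge\frac{z(z-\tau-\eta)}{z-2\tau-\eta}\ge\frac{z(z-\tau)}{z-2\tau}=q+3\tau+\frac{2\tau^2}{q}\ge(3+2\sqrt2)\tau.$$

Both inequalities follow.

For tightness, use the schedule of Theorem 3.1 with $h_y=0$, $k\ge1/\tau$ and $f>\tau$. Pieces of size $g\le\tau$ yield no savings. As $B,R\to\infty$, full loads therefore save at most $c_hf(f-\tau)$ per trailer, for any fixed reserve.

Partial loads save $c_h(f-2\tau)$ per trailer. The Ready-To-Go policy saves $c_h(f-\tau)$ per trailer, since every shipment can be loaded in period 1. Letting $f\downarrow\tau$ gives the first factor. If $\tau<3-2\sqrt2$, the choice $f=(2+\sqrt2)\tau$ gives the second. Otherwise the second factor is one, and it is attained by a single trailer that leaves with its whole load on arrival. ∎

## 4 Online Case

We return to balanced schedules and to volume. An *online* strategy knows $k$ and $w$, but learns the arrivals and shipments of a period only in that period. It may unload waiting trailers further at any time, and must respect the bounds $I_{pt}$ at the end of each period. It may be randomized, and the schedule is fixed independently of its random choices. We write $V$ for its volume.

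Let $\varepsilon=1/(k\ln k)$ and $L=\ln(1/\varepsilon)$.

**Standard-Load Policy:** For each product $p$, draw an independent level $\theta_p$ with density $1/(L\theta)$ on $[\varepsilon,1]$. In each period:

1. Unload every arriving trailer of $p$ down to $\theta_p$ and add it to the *pool* of $p$.
2. Consider the shipments in a fixed order. Product $p$ is *eligible* for $o$ if its pool is nonempty and $\theta_p\le F_{op}$. If some product is eligible, use a trailer of the eligible product with the highest level.
3. For each $p$, empty and release pooled trailers until at most $\lfloor I_{pt}/\theta_p\rfloor$ remain.

Step 3 ensures feasibility. The levels are almost surely distinct.

**Theorem 4.1** *Let $k\ge4$ and $w\ge0$. On every balanced schedule, the Standard-Load policy satisfies*

$$\frac{V^*}{E[V]}\le\frac{1+\ln k+\ln\ln k}{1-5/(4\ln k)}.$$

*Conversely, for every online strategy there is a balanced schedule with $V^*\ge(\ln k-O(\ln\ln k))E[V]$ as $k\to\infty$, uniformly in $w$.*

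**Proof.** *Upper bound.* Let $G_o$ be the volume that the policy obtains from shipment $o$. Let $G_o^p$ be the corresponding volume in a *reduced run*, with the same levels, in which $p$ is never eligible. Then $G^p_o$ is independent of $\theta_p$.

We first show that

$$G_o\ge G_o^p. \tag{6}$$

It suffices to prove that the pool of each $q\ne p$ is always at least as large in the true run as in the reduced run. Steps 1 and 3 preserve this property. Suppose that the true run uses $q\neq p$ in step 2. If the reduced pool of $q$ is empty, the property survives. Otherwise $q$ is eligible in the reduced run. Every product eligible there is also eligible in the true run, so the reduced run uses $q$ as well.

Products with levels above $\theta_p$ behave identically in the two runs. Hence the true run uses $p$ for shipment $o$ whenever $G_o^p<\theta_p\le F_{op}$ and the pool of $p$ is nonempty.

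Fix an optimal Partial-Truckload strategy. Let $O_p$ be the set of shipments that it pairs with trailers of $p$, and let $z_o$ be their volumes. Call $o\in O_p$ *marked* if $G_o^p<\theta_p\le z_o$. We claim that the policy uses at least as many trailers of $p$ as there are marked shipments in $O_p$. At any moment, let

- $\alpha$ = size of the pool of $p$;
- $\beta$ = number of trailers that have arrived and that the optimal strategy pairs with marked shipments of $O_p$ still to come;
- $\Delta$ = number of trailers of $p$ used so far, minus the number of marked shipments of $O_p$ so far.

We verify the invariant $\Delta\ge\max\{0,\beta-\alpha\}$. An arrival increases $\alpha$ by one and $\beta$ by at most one. Using $p$ on any shipment other than these marked ones increases both $\Delta$ and $\beta-\alpha$ by one.

At a marked shipment with $\alpha\ge1$, the policy uses $p$, and neither $\Delta$ nor $\beta-\alpha$ changes. At a marked shipment with $\alpha=0$, we have $\Delta\ge\beta\ge1$, and both decrease by one.

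Finally, if step 3 reduces $\alpha$, its new value is $\lfloor I_{pt}/\theta_p\rfloor$. This is at least $\beta$, because the optimal strategy is feasible and holds at least $\theta_p$ in each of the $\beta$ trailers. The invariant and the claim follow.

Integrating over $\theta_p$ and using (6), we obtain

$$E[V]\ge\sum_p\sum_{o\in O_p}E\big[\theta_p\mathbf 1\{G_o^p<\theta_p\le z_o\}\big]\ge\frac1L\sum_p\sum_{o\in O_p}\big(z_o-\varepsilon-E[G_o]\big).$$

The sets $O_p$ are disjoint, so $(L+1)E[V]\ge V^*-\varepsilon N$. Theorem 2.2 gives $N\le\frac54kV^*$, which proves the upper bound.

*Lower bound.* Let $k$ be large, $n=\lceil\ln k\rceil$ and $f_j=(n^2/k)(1+1/n)^{j-1}$. Let $J$ be the largest index with $f_J\le1/(n+1)$. Then

$$\sum_{j\le J}f_j<1,\qquad J\ge n\,(\ln k-O(\ln\ln k)).$$

Draw $\zeta\in\{1,\dots,J\}$ with $P(\zeta\ge j)=f_1/f_j$. Then $E[\zeta]\le n+1$.

There are $k$ *main* products, each with $B$ trailers arriving in period 1, and $k-1$ *filler* products. In period $j\le\zeta$, each main product has $B$ shipments, containing $f_j$ of it and $(1-f_j)/(k-1)$ of each filler. The fillers needed arrive in that period. In period $\zeta+1$, the remaining supply leaves in shipments that contain $1/k$ of each main product. We choose $B$ so that all numbers of trailers and shipments are integers. Each resulting schedule is balanced.

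Keeping all main trailers for period $\zeta$ gives $V^*\ge kBf_\zeta$. Thus

$$E[V^*]\ge kBf_1\Big(1+\frac{J-1}{n+1}\Big).$$

A deterministic online strategy uses a fixed number $U_j$ of main trailers in period $j$ on the event $\zeta\ge j$, and $\sum_jU_j\le kB$. Their expected volume is at most $\sum_jU_jf_jP(\zeta\ge j)\le kBf_1$. Main trailers used in the last period retain at most $1/k$ each. There are at most $kB\zeta$ filler trailers, and each retains at most $1/(k-1)$. Hence

$$E[V]\le kB\Big(f_1+\frac{n+2}{k-1}\Big)=kBf_1\big(1+O(1/n)\big).$$

The same bound holds for randomized strategies by averaging. The ratio of the two expectations is at least $\ln k-O(\ln\ln k)$, so some schedule in the support has at least that ratio. ∎

## 5 Numerical Illustration

Shipments in the case study of Muriel and Ruiz-Benitez (2003) contain between 5 and 20 products. Table 1 gives the exact prices for $k=20$ that follow from Section 3, rounded to two decimals.

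| Reserve $w$ | 0 | 0.6 | 2/3 | 0.7 | 1 or more |
|---|---|---|---|---|---|
| $\rho(20,w)$ | $\infty$ | 12.67 | 9.50 | 8.14 | 2.74 |

Table 1: Price of full trucks for balanced schedules, without trailer costs

If each number of products from 5 to 20 occurs equally often, then $H/N\ge\frac1{16}\sum_{i=5}^{20}1/i>0.094$. With a reserve of one truckload, full trucks then avoid at least 9.4% of the handling on every balanced schedule. The case study reports savings of about 8%. The comparison is only indicative, because those schedules are not assumed to be balanced and the savings are net of trailer costs. For the cost ratio $\tau=0.1$ used there, the factors in Theorem 3.3 are 10 and about 1.72.

## 6 Conclusions

In this paper we determine how much handling savings can be lost by parking only full trailers. On balanced schedules, a fixed positive reserve below one truckload leaves a price linear in $k$. One truckload reduces it to exactly $(1+\sqrt k)/2$, and no larger reserve improves on that value. A single random fill level per product attains the asymptotically optimal online ratio $\ln k$, although this guarantee improves on the square root only for large $k$. When trailer moves are charged, the tight factors of Theorem 3.3 apply instead.

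Several questions remain. For $0<w<1$, we know the exact value of $\rho(k,w)$ only in the range of Theorem 3.2(i). The best constant in the second part of Theorem 2.2 lies between $4/5$ and $77/83$. It would also be interesting to determine the online ratio when each trailer move must be paid for.
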